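\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\Sd}{\mathcal S_{\rm d}}
\newcommand{\Ed}{E_{\rm d}}
\newcommand{\Ld}{\Lambda_{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Kolmogorov width bounds for nonintrusive reduction of piecewise smooth and quasiperiodic trajectories}
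\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonintrusive reduced order model must predict, from the parameter alone, coordinates that a projection would read off the unknown solution. For moving fronts and drifting phases, this step can cost far more than the Kolmogorov width $d_r$ suggests. We show that the loss is avoidable. One rational function is fitted by convex programming to the pairwise squared distances of $n$ random snapshots, and the predicted distances are lifted to a combination of the same snapshots.

Suppose that the $p$ parameters have a bounded density and that the normalized snapshots are accurate to $n^{-2A-1/2}/16$. Let the solution be piecewise $C^\infty$ in space, time, and parameter with nondegenerate interfaces, or let it solve a one-dimensional scalar conservation law with smooth uniformly convex flux and piecewise smooth data. Then, for every $r$ and $\eta>0$, the error at a new random parameter is at most $2d_r+3n^{-A}$, except with probability $(2r+Cn^\eta)/n$. The constant depends on $p$, but the exponents do not. For a family of advected steps, the root mean square error is $O(n^{-1/2+\eta})$, whereas proper orthogonal decomposition with regression in a fixed kernel has worst-case error at least $cn^{-1/(2p)}$. For smooth, asymptotically quasiperiodic trajectories of length $T$ in a tapered time norm, $T^{1+\eta}$ snapshots suffice, whereas that method needs $cT^p$ in the worst case.
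\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many-query studies of a parametrized evolution equation rely on surrogates built from a limited number of computed trajectories. When the surrogate is a combination of these snapshots, its natural benchmark is the Kolmogorov width of the solution set. Intrusive reduced basis methods attain the rate of this width for coercive problems \cite{binev}, because the equation supplies the coefficients at a new parameter. A nonintrusive method has to learn the coefficients.

The usual approach is to regress the coefficients of a proper orthogonal decomposition (POD) on the parameter, for example by kernel ridge regression (KRR) or Gaussian processes \cite{guohesthaven}. Learning from snapshots is well understood when the solution map is smooth or holomorphic \cite{cohendevore,adcock,lanthaler}. Transport removes this regularity \cite{hpu}. A solution with a moving jump is only $\frac12$-H\"older continuous as a map from the parameter to $L^2$. With $p$ parameters and $n$ snapshots, this guarantees an error of order $n^{-1/(2p)}$, even if the widths decay like $n^{-1/2}$. Long oscillatory trajectories have a similar defect, since their parameter derivatives grow with the time horizon.

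Parametric probabilistic manifold decomposition (PPMD) supplements POD with spectral coordinates of the residuals and a kernel lifting \cite{ppmd}. Guo and Xiao \cite{guoxiao} proved its consistency under assumed spectral, source, and regression estimates. They also located its weak point. In their extrapolation test for a cylinder wake, the mean error falls from $1.7\times10^{-2}$ to $7.4\times10^{-5}$ when the predicted coordinates are replaced by reference coordinates computed from the true trajectory. This leads to the question studied here. Can a nonintrusive model, trained on one set of snapshots, be as accurate as one that is given the reference coordinates, even when the solution map is rough?

We answer this question affirmatively, in probability, for test parameters drawn from the training distribution. The method replaces the regression and lifting stages of PPMD. It does not regress coordinates, whose number and complexity grow with $n$. It regresses the single function
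\[
\Lambda(\mu,\nu):=\|\cS(\mu)-\cS(\nu)\|^2,
\]
where $\cS$ is the trajectory map. This function is singular, and the location of its singularities is unknown. We prove that it is nevertheless close, outside a small set, to a rational function of low degree. This holds for piecewise smooth solutions with nondegenerate curved interfaces in any dimension. It holds for one-dimensional scalar conservation laws with uniformly convex flux and piecewise smooth data, through the formation and merging of shocks. It also holds for asymptotically quasiperiodic trajectories in a tapered time norm, uniformly for horizons up to the inverse accuracy.

For $C^\infty$ data, a bounded sampling density, and snapshots of sufficiently high algebraic accuracy, the resulting model $\widehat\cS$ satisfies
\begin{equation}
\mathbb P\bigl(\|\cS(\mu)-\widehat\cS(\mu)\|>2d_r+3n^{-A}\bigr)
\le\frac{2r+Cn^{\eta}}{n}
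\label{eq:intro}
\end{equation}
for all $r$, where $A,\eta>0$ are arbitrary. Finite smoothness gives an explicit $\eta$. Outside an event of probability $Cn^{\eta-1}$, the model also competes, with constant one, against every affine combination of the snapshots whose coefficients are not too large, and it returns an upper bound for its own error. No manifold, spectral gap, or source condition is assumed, and the data are not split. We complement \eqref{eq:intro} with lower bounds. They show that POD+KRR with a fixed kernel cannot achieve such a result when $p\ge2$. The same is true of PPMD with fixed parameter kernels when $p$ exceeds the degree of its polynomial lifting.

Several ingredients are known. Predicting output distances or inner products is the principle of the minimal learning machine \cite{mlm} and of kernel dependency estimation \cite{weston}. Bifidelity methods take a surrogate Gram matrix from a cheaper solver \cite{narayan}. Our lifting uses the weights of locally linear embedding \cite{lle}. Rational fitting by linear inequalities goes back to \cite{cheney}, and its generalization is controlled by the support constraint argument of \cite{calafiore}. Henrion, Korda, and Lasserre \cite{hkl} applied this type of argument to the recovery of discontinuous scalar functions. The approximation step builds on Newman's construction \cite{newman}, composed as in \cite{telgarsky}. Related approximation schemes for singular multivariate functions appear in \cite{boulle,bareilles}. The contribution here is the approximability of $\Lambda$ for these solution classes and the resulting width bound. We know of no earlier nonintrusive bound of this kind for discontinuous solutions with arbitrarily many parameters. Methods that exploit the spatial structure of the snapshots can leave their span and can beat the width \cite{welper,lmhm}. The present method sees only a distance matrix.

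Section~\ref{sec:method} defines the method. Section~\ref{sec:analysis} proves the component estimates and the main bound. Section~\ref{sec:applications} verifies its hypothesis for fronts, shocks, and oscillations, and proves the lower bounds. Section~\ref{sec:conclusions} records the limitations.

\section{Rational distance regression}
\label{sec:method}

The method has one tuning parameter, a tolerance $\eps>0$.

\subsection{Continuous and discrete trajectories}

Let $\cD=[0,1]^p$, let $\cX$ be a separable real Hilbert space of trajectories, and let $\cS:\cD\to\cX$ be the solution map. A deterministic solver returns $\Sd(\mu)\in\cX$. Both maps are Borel measurable and are scaled to take values in the unit ball. Set
\[
\Ed:=\sup_{\mu\in\cD}\|\cS(\mu)-\Sd(\mu)\|,
\qquad
\Ld(\mu,\nu):=\|\Sd(\mu)-\Sd(\nu)\|^2 .
\]
In the setting of \cite{guoxiao}, $\Sd(\mu)$ is the reconstructed discrete trajectory, and $\Ld$ is evaluated exactly by the weighted norm of the coefficient vectors.

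The training parameters $\mu_1,\ldots,\mu_n$, $n\ge2$, and the test parameter $\mu$ are independent with law $\rho$. The snapshots are $u_i:=\Sd(\mu_i)$. Probabilities and expectations refer to all $n+1$ parameters.

\subsection{Parametric distance map}

Consider pairs $(P,Q)$ of real polynomials of total degree at most $k$ on $\R^{2p}$ such that
\begin{equation}
Q(\mu_i,\mu_j)\ge1,
\qquad
\bigl|P(\mu_i,\mu_j)-\|u_i-u_j\|^2Q(\mu_i,\mu_j)\bigr|
\le\eps\,Q(\mu_i,\mu_j),
\qquad i\ne j.
\label{eq:constraints}
\end{equation}
These are linear inequalities in $2M_k$ coefficients, where $M_k:=\binom{k+2p}{2p}$. They are feasible for $k=2n-2$, by interpolation with $Q=1$. Take the smallest feasible $k$, and then the feasible pair whose coefficient vector has the least Euclidean norm. This pair is unique and does not depend on the order of the samples. We call it the \emph{fit}. Define $\widehat\Lambda:=P/Q$ where $Q>0$, and $\widehat\Lambda:=0$ elsewhere.

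\subsection{Barycentric lifting and reconstruction}

Put $\lambda:=\sqrt n\,\eps$ and $\Sigma:=\{w\in\R^n:\sum_jw_j=1\}$. For every $v\in\cX$ and $w\in\Sigma$, expanding the squares gives
\begin{equation}
\Bigl\|v-\sum_jw_ju_j\Bigr\|^2
=\sum_jw_j\|v-u_j\|^2-\frac12\sum_{i,j}w_iw_j\|u_i-u_j\|^2 .
\label{eq:barycentric}
\end{equation}
Accordingly, let $\widehat w(\mu)$ minimize
\begin{equation}
\mathcal J_\mu(w):=\sum_jw_j\widehat\Lambda(\mu,\mu_j)
-\frac12\sum_{i,j}w_iw_j\|u_i-u_j\|^2+\lambda\|w\|_2^2
\label{eq:objective}
\end{equation}
over $\Sigma$. By \eqref{eq:barycentric}, this function is strongly convex on $\Sigma$, and its quadratic part does not depend on $\mu$. With $\Pi_1$ the radial projection onto the unit ball of $\cX$, the reduced order model and its error indicator are
\begin{equation}
\widehat\cS(\mu):=\Pi_1\sum_j\widehat w_j(\mu)u_j,
\qquad
\Delta(\mu):=\max\bigl\{0,\mathcal J_\mu(\widehat w(\mu))+\lambda/4\bigr\}^{1/2}.
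\label{eq:model}
\end{equation}
Computing the weights online takes $n$ evaluations of $\widehat\Lambda$ and one product with a precomputed matrix.

\section{Error analysis of rational distance regression}
\label{sec:analysis}

We first bound the probability of a wrong distance prediction and then propagate correct predictions through the lifting. These two steps need no regularity. Regularity enters only through the degree of the fit. Constants $C$ and $c$ are positive and may change from line to line.

\subsection{Analysis targets and discretization error}

The Kolmogorov widths are
\[
d_r:=\inf_{\dim Y\le r}\ \sup_{\mu\in\cD}\dist(\cS(\mu),Y),
\qquad r\ge0,
\]
where $Y$ ranges over subspaces of $\cX$. The regularized reference error is
\begin{equation}
e_\lambda(\mu):=\min_{w\in\Sigma}
\Bigl[\Bigl\|\Sd(\mu)-\sum_jw_ju_j\Bigr\|^2+\lambda\|w\|_2^2\Bigr]^{1/2}.
\label{eq:reference}
\end{equation}
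It measures what can be achieved when the test trajectory is known. The event of interest is
\[
\cG:=\Bigl\{\max_{1\le j\le n}
\bigl|\widehat\Lambda(\mu,\mu_j)-\Ld(\mu,\mu_j)\bigr|\le\eps\Bigr\}.
\]
Exact and computed distances are at most $2$ and differ by at most $2\Ed$. Hence
\begin{equation}
|\Lambda-\Ld|\le8\Ed .
\label{eq:discretization}
\end{equation}

\subsection{Distance prediction error}

Let $\beta_k$ be the infimum, over pairs $(P,Q)$ of degree at most $k$, of the $\rho\otimes\rho$ measure of the set on which $Q\le0$ or $|P-\Ld Q|>\eps Q$.

\begin{proposition}[Simultaneous prediction of distances]
\label{prop:prediction}
For every $k\ge0$,
\[
\mathbb P(\cG^c)\le\frac{8M_k}{n+1}+n(n+1)\beta_k .
\]
\end{proposition}

\begin{proof}
Write $\mu_{n+1}:=\mu$, and let $k_*$ be the degree selected from all $n+1$ samples. By the optimality conditions, the coefficient vector of this fit is a nonnegative combination of the inward normals of active inequalities. By Carath\'eodory's theorem for cones, at most $2M_{k_*}$ inequalities are needed. The fit is therefore also the minimizer subject to these inequalities alone. If $k_*\ge1$, Helly's theorem gives at most $2M_{k_*-1}+1\le2M_{k_*}$ inequalities that are infeasible in degree $k_*-1$.

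Each inequality involves two samples, so the selected inequalities involve at most $8M_{k_*}$ samples. Removing any other sample changes neither the degree nor the fit.

Let $B_i$ be the event that the fit computed without sample $i$ violates \eqref{eq:constraints} for some pair $(i,j)$. We have shown that $\sum_i\one_{B_i}\le8M_{k_*}$. By exchangeability the $B_i$ have equal probabilities, and $\cG^c\subset B_{n+1}$. Thus
\[
\mathbb P(\cG^c)\le\frac{8M_k}{n+1}+\mathbb P(k_*>k).
\]
Now fix a pair $(P,Q)$ of degree at most $k$. If none of the $n(n+1)$ points $(\mu_i,\mu_j)$, $i\ne j$, lies in its exceptional set, then a positive multiple of the pair is feasible and $k_*\le k$. Each of these points has law $\rho\otimes\rho$. A union bound and the infimum over $(P,Q)$ finish the proof.
\end{proof}

\subsection{Lifting error}

\begin{proposition}[Comparison with reference coordinates]
\label{prop:lifting}
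On $\cG$,
\[
\|\Sd(\mu)-\widehat\cS(\mu)\|\le\Delta(\mu)\le e_\lambda(\mu)+\tfrac12\sqrt\lambda .
\]
\end{proposition}

\begin{proof}
Let $E(w):=\|\Sd(\mu)-\sum_jw_ju_j\|$. By \eqref{eq:barycentric},
\[
\mathcal J_\mu(w)=E(w)^2+\lambda\|w\|_2^2+\zeta^\top w,
\]
where $\zeta$ is the vector of prediction errors. On $\cG$ we have $\|\zeta\|_2\le\sqrt n\,\eps=\lambda$. Consequently, for all $w\in\Sigma$,
\[
E(w)^2+\lambda\bigl(\|w\|_2-\tfrac12\bigr)^2
\le\mathcal J_\mu(w)+\frac\lambda4
\le E(w)^2+\lambda\bigl(\|w\|_2+\tfrac12\bigr)^2 .
\]
The left inequality at $\widehat w$ gives $E(\widehat w)\le\Delta$, and $\Pi_1$ does not increase the distance to $\Sd(\mu)$. The right inequality at the minimizer of \eqref{eq:reference}, followed by the triangle inequality in $\R^2$, gives the upper bound for $\Delta$.
\end{proof}

The next lemma compares random snapshots with the width. For selected snapshots, related bounds are given in \cite{binev,neumayer}.

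\begin{lemma}[Reference error for random snapshots]
\label{lem:width}
For every $r\ge0$,
\[
\mathbb P\bigl(e_\lambda(\mu)>2d_r+2\Ed+2\sqrt\lambda\bigr)\le\frac{2r+1}{n+1}.
\]
\end{lemma}

\begin{proof}
Put $N:=2r+2$ and $\sigma:=d_r+\Ed$. Any $N$ computed trajectories can be written as $v_j=y_j+z_j$, where the $y_j$ lie in a subspace of dimension at most $r$ and $\|z_j\|\le\sigma$. Let $\Pi$ be the orthogonal projector of $\R^N$ onto
\[
\Bigl\{c:\ \sum_jc_j=0,\ \sum_jc_jy_j=0\Bigr\}.
\]
Its rank is at least $N/2$, so $\sum_i\Pi_{ii}^2\ge(\operatorname{tr}\Pi)^2/N\ge N/4$. Moreover, $\sum_j\Pi_{ij}v_j=\sum_j\Pi_{ij}z_j$, and $\Pi$ is a contraction. Therefore
\[
\sum_i\Bigl[\Bigl\|\sum_j\Pi_{ij}v_j\Bigr\|^2+\lambda\sum_j\Pi_{ij}^2\Bigr]
\le N(\sigma^2+\lambda).
\]
For some $i$ with $\Pi_{ii}\ne0$, the bracket is at most $4(\sigma^2+\lambda)\Pi_{ii}^2$. The weights $w_j:=-\Pi_{ij}/\Pi_{ii}$, $j\ne i$, sum to one and satisfy
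\[
\Bigl\|v_i-\sum_{j\ne i}w_jv_j\Bigr\|^2+\lambda\|w\|_2^2\le4(\sigma^2+\lambda).
\]

Now compute the reference error of each of the $n+1$ samples with respect to the other $n$. At most $N-1$ of these errors exceed $2\sigma+2\sqrt\lambda$, since otherwise the preceding argument would apply to $N$ of them. Exchangeability proves the claim.
\end{proof}

\subsection{Rational approximation of volume functions}
\label{subsec:rational}

An \emph{atom of format} $\ell$ on $[0,1]^m$ is a function
\begin{equation}
V(z)=\vol\{y\in[0,1]^\ell:\ P_1(y,z)>0,\ldots,P_\ell(y,z)>0\},
\label{eq:atom}
\end{equation}
where the $P_i$ are arbitrary real polynomials of degree at most $\ell$. Dummy variables and inequalities allow the format to be increased. The product of two atoms of format $\ell$ is an atom of format $2\ell$. Integrating an atom over $j$ of the variables $z$ gives an atom of format $\ell+j$. These two operations lead from a solution field to its squared distances.

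A function is \emph{globally subanalytic} if it is definable in the real field expanded by all restricted analytic functions. A restricted analytic function agrees on $[-1,1]^j$ with a function analytic near that cube and vanishes outside it. Write $H(t):=\one\{t>0\}$. We use three published facts.
\begin{enumerate}
\item[(F1)] The volume of the fibers of a bounded globally subanalytic family of sets is a polynomial in globally subanalytic functions and in logarithms of positive such functions \cite{clr}.
\item[(F2)] Every globally subanalytic function is obtained from coordinates and constants by finitely many sums, products, restricted analytic functions, and maps $t\mapsto t^qH(t)$ with $q\in\mathbb Q$, taken to be zero for $t\le0$. This combines quantifier elimination with the piecewise description of definable functions by terms; see \cite{denef} and \cite[Section~2]{dmm}. In one variable, such a function has a convergent Puiseux expansion at $0^+$.
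\item[(F3)] If a polynomial on $[0,1]^j$ has degree at most $\ell$ and its largest coefficient has modulus one, then $\vol\{|P|\le t\}\le C_{j,\ell}\,t^{1/\ell}$ \cite{brudnyi}.
\end{enumerate}
We say that a rational function \emph{$\delta$-approximates} $f$ if it is defined and within $\delta$ of $f$ outside a set of Lebesgue measure at most $\delta$.

\begin{proposition}[Uniform approximation of atoms]
\label{prop:atoms}
There is $C=C(m,\ell)$ such that, for $0<\delta\le1/2$, every atom of format $\ell$ on $[0,1]^m$ is $\delta$-approximated by a rational function of degree at most $C\log^C(2/\delta)$.
\end{proposition}

\begin{proof}
On a fixed compact box, let $\mathcal R$ be the class of functions that have the asserted property with a constant depending on the function. We show that $\mathcal R$ contains the functions in (F1), and then remove the dependence on the atom.

\emph{Step 1: small and large values.} Let $g$ be globally subanalytic. The measure of $\{0<|g|<t\}\cup\{|g|>1/t\}$ tends to zero with $t$. By (F1) and Puiseux expansion, it either vanishes for small $t$ or is asymptotic to $ct^\gamma|\log t|^j$ with an integer $j\ge0$. Thus $\gamma>0$, and
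\begin{equation}
\vol\bigl(\{0<|g|<t\}\cup\{|g|>1/t\}\bigr)\le Ct^c .
\label{eq:tails}
\end{equation}
In particular, each function of the form in (F1) is bounded by $\delta^{-C}$ outside a set of measure $\delta$. If two such functions belong to $\mathcal R$, so do their sum and product.

\emph{Step 2: one variable.} Let $\phi(t)=t^q$ or $\phi(t)=\log t$, and let $\delta=2^{-L}$. We construct a rational function $R_\phi$ of degree $O(L^4)$ with
\begin{equation}
|R_\phi|\le\delta\ \text{ on }[-1/\delta,\delta/4],
\qquad
|R_\phi-\phi|\le\delta\ \text{ on }[\delta,1/\delta].
\label{eq:univariate}
\end{equation}
Following \cite{newman}, set
\[
\widetilde H(t):=\Bigl[1+\prod_{j=-L-2}^{L+1}\Bigl(\frac{t-2^j}{t+2^j}\Bigr)^{2K}\Bigr]^{-1}.
\]
Then $0\le\widetilde H\le1$ on $\R$. For $\delta/4\le t\le2/\delta$, every fraction has modulus at most one, and one has modulus at most $1/3$. Replacing $t$ by $-t$ inverts the product. Hence $|\widetilde H-H|\le9^{-K}$ for $\delta/4\le|t|\le2/\delta$.

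For $-L-1\le j\le L$, analyticity and scaling give a polynomial $p_j$ of degree $O(L)$ within $\delta/8$ of $\phi$ on $[2^{j-1},2^{j+2}]$. By the Chebyshev growth bound, $|p_j|\le2^{CL^2}$ on $[-1/\delta,1/\delta]$. Put $p_{-L-2}:=0$ and
\[
R_\phi(t):=\sum_{j=-L-1}^{L}\bigl(p_j(t)-p_{j-1}(t)\bigr)\widetilde H(t-2^j).
\]
With $H$ in place of $\widetilde H$, the sum telescopes and satisfies \eqref{eq:univariate} with error $\delta/8$. Take $K$ to be a large multiple of $L^2$. The terms with $|t-2^j|\ge\delta/4$ then change by at most $\delta/4$ in total. At most one term remains. For $t$ in the intervals of \eqref{eq:univariate}, its index satisfies $j\ge-L$, and $|p_j(t)-p_{j-1}(t)|\le\delta/4$. This proves \eqref{eq:univariate}.

\emph{Step 3: induction.} Let $g\in\mathcal R$ be globally subanalytic. Discard the set where $0<g<2\delta$ or $|g|>1/(2\delta)$, which has measure $O(\delta^c)$ by \eqref{eq:tails}. The Lipschitz constant of $\phi$ on $[\delta,1/\delta]$ is at most $\delta^{-C}$. Let $R_g$ be a $\delta^{C+3}$-approximant of $g$. Then $R_\phi\circ R_g$ is within $2\delta$ of $\phi(g)H(g)$ outside a set of measure $O(\delta^c)$. Degrees multiply under composition, so $\phi(g)H(g)\in\mathcal R$.

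Next let $f$ be restricted analytic and let $g_1,\ldots,g_j\in\mathcal R$ be globally subanalytic. The truncations
\[
\bar g_i:=g_i-(g_i-1)H(g_i-1)-(g_i+1)H(-g_i-1)
\]
take values in $[-1,1]$ and belong to $\mathcal R$. The analytic extension of $f$ is Lipschitz on a slightly larger cube, and is within $\delta$ of a polynomial of degree $O(\log(2/\delta))$ there. Thus $f(\bar g)\in\mathcal R$, and so is
\[
f(g)=f(\bar g)\prod_i\bigl(1-H(g_i^2-1)\bigr).
\]
By (F2), $\mathcal R$ contains all globally subanalytic functions. It then contains all functions of the form in (F1).

\emph{Step 4: uniformity.} If some $P_i$ in \eqref{eq:atom} is zero, the atom vanishes. Otherwise, scale each $P_i$ so that its largest coefficient has modulus one. Let $b\in[-1,1]^N$ collect the coefficients, and write the atom as $V(b,z)$. For $\|b'-b\|_\infty\le\theta\le1$, (F3) gives
\[
\|V(b,\cdot)-V(b',\cdot)\|_{L^1}\le\sum_i\vol\{|P_i|\le C\theta\}\le C\theta^{1/\ell}.
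\]
Choose $\theta=c\delta^{2\ell}$ so that the right side is at most $\delta^2/4$. The two atoms then differ by at most $\delta/2$ outside a set of measure $\delta/2$.

The single function $V$ on $[-2,2]^N\times[0,1]^m$ depends only on $m$ and $\ell$. By (F1) and Step~3, it has a $(\theta^N\delta/2)$-approximant $R$ of degree at most $C\log^C(2/\delta)$. By Fubini's theorem, for some $b'$ with $\|b'-b\|_\infty\le\theta$ the slice of the exceptional set has measure at most $\delta/2$. The function $R(b',\cdot)$ is the required approximant.
\end{proof}

\subsection{High probability and mean square bounds}

\begin{definition}
\label{def:compressible}
Let $a>0$, $\ell\in\mathbb N$, and $0<\delta\le1/2$. The function $\Lambda$ is \emph{$(a,\ell)$-compressible at accuracy $\delta$} if there are $J\le\ell\delta^{-a}$ atoms $V_j$ of format $\ell$ on $\cD^2$ and numbers $|c_j|\le\delta^{-\ell}$ such that
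\[
\Bigl\|\Lambda-\sum_{j=1}^Jc_jV_j\Bigr\|_{L^1(\cD^2)}\le\delta .
\]
\end{definition}

This is a deterministic property of the exact solution. The algorithm knows neither the atoms nor $a$ and $\ell$. Section~\ref{sec:applications} verifies the property, with arbitrarily small $a$ when the data are $C^\infty$.

\begin{assumption}[Sampling and solver accuracy]
\label{ass:sampling}
The law $\rho$ has a density bounded by $c_\rho$. For a chosen $A>0$, the tolerance is $\eps=n^{-2A-1/2}$, and $\Ed\le\eps/16$.
\end{assumption}

\begin{theorem}[Nonintrusive Kolmogorov width bound]
\label{thm:main}
Let Assumption~\ref{ass:sampling} hold, and let $\Lambda$ be $(a,\ell)$-compressible at accuracy $\eps n^{-3}$. Put $\kappa:=4p(A+2)a$. There is $C=C(p,a,\ell,A,c_\rho)$ such that $\mathbb P(\cG^c)\le Cn^{\kappa-1}$. On $\cG$, simultaneously for all $w\in\Sigma$,
\begin{equation}
\|\cS(\mu)-\widehat\cS(\mu)\|
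\le\Delta(\mu)+\Ed
\le\Bigl\|\cS(\mu)-\sum_jw_ju_j\Bigr\|+n^{-A}\bigl(1+\|w\|_2\bigr).
\label{eq:oracle}
\end{equation}
Moreover, for every $r\ge0$,
\begin{equation}
\mathbb P\bigl(\|\cS(\mu)-\widehat\cS(\mu)\|>2d_r+3n^{-A}\bigr)
\le\frac{2r+Cn^\kappa}{n}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta:=\eps n^{-3}=n^{-2A-7/2}$, and take the expansion in Definition~\ref{def:compressible}. By Markov's inequality, it is within $\eps/4$ of $\Lambda$ outside a set of measure $4n^{-3}$. Apply Proposition~\ref{prop:atoms} to each atom with accuracy $\delta^{\ell+1}/(4J)$, and sum the approximants with coefficients $c_j$. This gives a rational function $P_0/Q_0$ of degree at most $CJ\log^Cn$. By \eqref{eq:discretization}, it is defined and within $\eps$ of $\Ld$ outside a set of measure $5n^{-3}$.

The pair $(P_0Q_0,Q_0^2)$ therefore shows that $\beta_k\le5c_\rho^2n^{-3}$ for some
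\[
k\le Cn^{(2A+7/2)a}\log^Cn\le Cn^{(2A+4)a}.
\]
Since $M_k\le(k+1)^{2p}\le Cn^\kappa$, Proposition~\ref{prop:prediction} gives the bound for $\mathbb P(\cG^c)$.

We have $\sqrt\lambda=n^{-A}$ and $\Ed\le n^{-A}/16$. Proposition~\ref{prop:lifting} and the inequality
\[
e_\lambda(\mu)\le\Bigl\|\cS(\mu)-\sum_jw_ju_j\Bigr\|+\Ed+\sqrt\lambda\,\|w\|_2
\]
give \eqref{eq:oracle}. On $\cG$, and outside the event in Lemma~\ref{lem:width}, the error is at most
\[
2d_r+3\Ed+\tfrac52\sqrt\lambda\le2d_r+3n^{-A}.
\]
A union bound proves \eqref{eq:main}.
\end{proof}

\begin{corollary}[Mean square error]
\label{cor:mean}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}
\mathbb E\|\cS(\mu)-\widehat\cS(\mu)\|^2
\le C\Bigl[\frac1n\sum_{r=0}^nd_r^2+n^{-2A}+n^{\kappa-1}\Bigr].
\label{eq:mean}
\end{equation}
In particular, if $d_r=O(r^{-\alpha})$ with $0<\alpha<1/2$, $A\ge\alpha$, and $\kappa\le1-2\alpha$, then the root mean square error is $O(n^{-\alpha})$.
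\end{corollary}

\begin{proof}
The error never exceeds $2$, so $\cG^c$ contributes at most $Cn^{\kappa-1}$. Put
\[
Z:=\one_{\cG}\max\{0,\|\cS(\mu)-\widehat\cS(\mu)\|-3n^{-A}\}.
\]
The preceding proof gives $\mathbb P(Z>2d_r)\le(2r+1)/(n+1)$. The decreasing rearrangement of $Z$ is thus at most $2d_r$ beyond $(2r+1)/(n+1)$. Integrating its square yields $\mathbb EZ^2\le(4+8\sum_{r=0}^nd_r^2)/(n+1)$.
\end{proof}

\begin{remark}[Reference coordinates in PPMD]
Suppose that the normalization in PPMD subtracts the snapshot mean. The POD modes and the separable kernel lifting take values in the span of the normalized snapshots. Every PPMD reconstruction is then $\sum_jw_ju_j$ for some $w\in\Sigma$. Since \eqref{eq:oracle} holds for all $w$ at once, it covers the reconstruction from reference coordinates used as a diagnostic in \cite{guoxiao}.
\end{remark}

\section{Results for fronts, shocks, and long oscillatory trajectories}
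\label{sec:applications}

A family of semialgebraic sets has \emph{bounded complexity} if each member is described by a bounded number of polynomial inequalities of bounded degree. No bound is placed on the coefficients. The same term applies to functions through their graphs. By quantifier elimination, a fixed first-order formula preserves bounded complexity. Throughout this section, $1/h$ is an integer, and bounds on complexity and format are independent of $h$.

\begin{lemma}[Semialgebraic functions as sums of atoms]
\label{lem:semialgebraic}
Let $f:[0,1]^m\to[-B,B]$, and suppose that $\{(z,y):y<f(z)\}$ is a Boolean combination of $J$ sets of bounded complexity. Then $f$ agrees almost everywhere with a combination of at most $CJ^{2m+2}$ atoms of bounded format, with coefficients of modulus at most $2B$.
\end{lemma}

\begin{proof}
By \cite{cegs}, any $O(J)$ polynomials of bounded degree on $\R^{m+1}$ admit a partition into $O(J^{2m+2})$ cells of bounded complexity on which their signs are constant. Up to a null set, each cell is a disjoint union of boundedly many sets defined by strict polynomial inequalities. Insert this partition into
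\[
f(z)=-B+2B\vol\{y\in[0,1]:2By-B<f(z)\}.\qedhere
\]
\end{proof}

\subsection{Moving fronts and shocks}

Let $z\in[0,1]^D$ collect space and time, and let $\cX=L^2([0,1]^D;\R^{j_0})$. Consider
\begin{equation}
\cS(\mu)(z)=\sum_ig_i(z,\mu)\prod_jH\bigl(\varphi_{ij}(z,\mu)\bigr),
\label{eq:piecewise}
\end{equation}
with finite sums and products and with $g_i,\varphi_{ij}$ of class $C^s$ on $[0,1]^{D+p}$, $s\in\mathbb N$. We call the interfaces \emph{nondegenerate} if
\[
\vol\{|\varphi_{ij}|\le t\}\le Ct^\gamma
\qquad\text{for some }0<\gamma\le1 .
\]
This holds with $\gamma=1$ if the gradient in $(z,\mu)$ of each $\varphi_{ij}$ does not vanish on its zero set. The interfaces may cross, touch, or change topology. Curved and moving physical domains are included through extension by zero.

\begin{proposition}[Piecewise smooth solutions]
\label{prop:fronts}
For \eqref{eq:piecewise} with nondegenerate interfaces, there is $\ell$ such that $\Lambda$ is $(a,\ell)$-compressible at every accuracy, with $a=(D+2p)/(s\gamma)$.
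\end{proposition}

\begin{proof}
The function $|\cS(\mu)(z)-\cS(\nu)(z)|^2$ has the form \eqref{eq:piecewise} on $[0,1]^{D+2p}$, with the same $s$ and $\gamma$. Divide this domain into cubes of side $h$. On each cube, replace the smooth functions by Taylor polynomials of degree less than $s$. The factors $H(\varphi_{ij})$ change only where $|\varphi_{ij}|\le Ch^s$, so the total $L^1$ error is at most $Ch^{s\gamma}$.

Each local approximant, extended by zero, is uniformly bounded and has bounded complexity. Lemma~\ref{lem:semialgebraic} with $J=1$ writes it as a combination of boundedly many atoms. Integration in $z$ gives $Ch^{-D-2p}$ atoms on $\cD^2$. Choose $h\asymp\delta^{1/(s\gamma)}$ so that the error is at most $\delta$.
\end{proof}

Solutions that form shocks need not have the form \eqref{eq:piecewise}. Consider the entropy solution of
\begin{equation}
\partial_tu+\partial_xF(u;\mu)=0,
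\qquad
u(x,0;\mu)=g_0(x,\mu)+\sum_{i=1}^Ig_i(x,\mu)H\bigl(x-\xi_i(\mu)\bigr),
\label{eq:conservation}
\end{equation}
on $\R$. Assume that $F$, $g_i$, and $\xi_i$ are $C^\infty$ and that $\partial_u^2F\ge c>0$. Assume also that the initial values have modulus at most one and total variation bounded uniformly in $\mu$. Let $\cS(\mu)$ be the restriction of $u$ to $[0,1]^2$, with the $L^2$ norm.

\begin{proposition}[Entropy solutions]
\label{prop:shocks}
For \eqref{eq:conservation} and every $a>0$, there is $\ell$ such that $\Lambda$ is $(a,\ell)$-compressible at every accuracy.
\end{proposition}

\begin{proof}
Choose smooth $G_i$ with $\partial_xG_i=g_i$. A primitive of the initial value is
\[
v^0(x,\mu)=G_0(x,\mu)+\sum_{i=1}^IG_i(\max\{x,\xi_i(\mu)\},\mu).
\]
It is $1$-Lipschitz in $x$. The Hopf--Lax formula \cite{dafermos} gives $u=\partial_xv$, where
\[
v(x,t,\mu)=\min_{|q|\le1}\Phi(q,x,t,\mu),
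\qquad
\Phi:=v^0\bigl(x-tF'(q;\mu),\mu\bigr)+t\bigl(qF'(q;\mu)-F(q;\mu)\bigr).
\]
The function $\Phi$ is a fixed composition of smooth functions and maxima.

Fix $s$, and divide $[-1,1]\times[0,2]\times[0,1]\times\cD$ into closed cubes of side $h$. On one cube, each intermediate quantity in this composition varies by $O(h)$. Replacing each smooth function by a Taylor polynomial therefore gives a semialgebraic function of bounded complexity within $Ch^s$ of $\Phi$.

Minimize these approximants over $q$ and over the cubes to obtain $\widetilde v$. Then $|v-\widetilde v|\le Ch^s$. The set $\{y<\widetilde v\}$ is an intersection of $O(h^{-p-3})$ sets of bounded complexity, one for each cube. By Lemma~\ref{lem:semialgebraic}, $\widetilde v$ and its translates in $x$ by at most one are combinations of $O(h^{-b})$ atoms on $[0,1]^{p+2}$. Here $b=2(p+3)^2$ does not depend on $s$.

Put $\theta:=h^{s/2}$ and
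\[
\widetilde u(x,t,\mu):=\theta^{-1}\bigl(\widetilde v(x+\theta,t,\mu)-\widetilde v(x,t,\mu)\bigr).
\]
This function is uniformly bounded. Since the total variation of $u(\cdot,t;\mu)$ does not increase, $\|u-\widetilde u\|_{L^1}\le C\theta$. Expand $(\widetilde u(x,t,\mu)-\widetilde u(x,t,\nu))^2$ and integrate in $(x,t)$. This approximates $\Lambda$ to $C\theta$ in $L^1$ by $O(h^{-2b})$ atoms with coefficients $O(\theta^{-2})$. It remains to take $s\ge4b/a$ and $\theta\asymp\delta$.
\end{proof}

Consequently, under Assumption~\ref{ass:sampling}, the bound \eqref{eq:intro} holds for \eqref{eq:conservation} and for the nondegenerate $C^\infty$ case of \eqref{eq:piecewise}.

For \eqref{eq:conservation} this gives an explicit rate. The solutions have uniformly bounded variation in $(x,t)$. Averages over a grid with $r$ cells have $L^1$ error $O(r^{-1/2})$, so $d_r=O(r^{-1/4})$. With $A=1/4$, Corollary~\ref{cor:mean} yields a root mean square error $O(n^{-1/4})$ for every $p$, provided that $\Ed\le1/(16n)$. No condition on the number or interaction of the shocks is needed.

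\subsection{Long oscillatory trajectories}

Let $X$ be a separable Hilbert space of states, and suppose that
\begin{equation}
\cS(\mu)(t)=U\bigl(t\omega(\mu),\mu\bigr)+R(t,\mu),
\qquad t\ge0.
\label{eq:quasiperiodic}
\end{equation}
Here $U:(\R/2\pi\mathbb Z)^m\times\cD\to X$ and $\omega:\cD\to\R^m$ are $C^\infty$. The transient $R$ and each of its $\mu$-derivatives decay exponentially in $t$, uniformly in $\mu$. With $m=1$, this is the form expected of a wake that settles on a stable limit cycle. We take it as a hypothesis and do not derive it from the Navier--Stokes equations.

Fix a smooth function $0\le\chi\le1$ that equals one on $[0,1]$ and vanishes on $[2,\infty)$. For $T\ge2$, use the tapered norm
\begin{equation}
\|v\|^2:=\frac1T\int_0^{2T}\chi(t/T)\|v(t)\|_X^2\,dt .
\label{eq:taper}
\end{equation}
It dominates the time-averaged norm on $[0,T]$. Constants in this subsection are independent of $T$.

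\begin{theorem}[Nearly linear dependence on the horizon]
\label{thm:oscillatory}
Let $0<\eta\le1$ and $n=\lceil T^{1+\eta}\rceil$. For \eqref{eq:quasiperiodic} with the norm \eqref{eq:taper}, under Assumption~\ref{ass:sampling},
\[
\mathbb P\bigl(\|\cS(\mu)-\widehat\cS(\mu)\|>CT^{-A}\bigr)\le CT^{-\eta/2}.
\]
\end{theorem}

\begin{proof}
Expand $U(\vartheta,\mu)=\sum_{k\in\mathbb Z^m}U_k(\mu)e^{ik\cdot\vartheta}$ in the complexification of $X$. Every $C^s$ norm of $U_k$ decays faster than any power of $|k|$. With $\Psi(\xi):=\int_0^2\chi(t)e^{it\xi}\,dt$,
\[
\langle\cS(\mu),\cS(\nu)\rangle
=K_0(\mu,\nu)+\sum_{k,l}\bigl(U_k(\mu),U_l(\nu)\bigr)_X
\Psi\bigl(T(k\cdot\omega(\mu)-l\cdot\omega(\nu))\bigr).
\]
The term $K_0$ contains the products involving $R$. Its derivatives are bounded uniformly in $T$, because the decay of $R$ absorbs the powers of $t$ produced by differentiation. The function $\Lambda$ is a combination of this expression at $(\mu,\mu)$, $(\nu,\nu)$, and $(\mu,\nu)$.

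Fix $s$. All derivatives of $\Psi$ are bounded, and integration by parts gives $\Psi(\xi)=i/\xi+O(|\xi|^{-s})$ at infinity. Hence $\Psi$ is within $Ch^s$ of a function $\widetilde\Psi$ that equals $i/\xi$ for $|\xi|>1/h$ and is a polynomial of degree less than $s$ on each of $O(h^{-2})$ remaining intervals.

Keep the terms with $|k|,|l|\le1/h$. On cubes of side $h$ in $\cD^2$, replace $K_0$, the amplitudes, and the frequencies by Taylor polynomials. Then replace $\Psi$ by $\widetilde\Psi$ and take real parts. The total uniform error is at most $CTh^s$. Splitting by Fourier indices, cube, and interval expresses the result as a sum of $O(h^{-2m-2p-2})$ uniformly bounded semialgebraic functions. Their complexity is bounded, since $T$ enters only their coefficients.

If $\delta\le1/T$, a choice $h\asymp\delta^{2/s}$ makes the error at most $\delta$. Apply Lemma~\ref{lem:semialgebraic} to each summand. Since $s$ is arbitrary, for every $a>0$ there is $\ell$, independent of $T$, such that $\Lambda$ is $(a,\ell)$-compressible at all accuracies $\delta\le1/T$. Theorem~\ref{thm:main} therefore applies with $\kappa=1/2$.

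It remains to bound the width. Again keep $|k|\le1/h$. Piecewise Taylor approximation in $\mu$ places each $U_k(\mu)$, and also $R(\cdot,\mu)$, near a space of dimension $O(h^{-p})$. The errors sum to $O(h^s)$. On $[0,2T]$, each exponential $e^{itk\cdot\omega(\mu)}$ is within $2^{-T/h}$ of its Taylor polynomial in $t$ of degree $O(T/h)$. Thus $d_r\le Ch^s$ for some $r\le CTh^{-m-p-1}$. Choose $h^{-m-p-1}\asymp T^{\eta/2}$ and then $s$ so large that $h^s\le CT^{-A}$. The claim follows from \eqref{eq:main}.
\end{proof}

\subsection{Comparison with coordinate regression}

Say that a method has \emph{parameter rank} $J$ if its output is
\[
\widetilde\cS(\mu)=\sum_{j=1}^Jf_j(\mu)v_j,
\]
where the $f_j\in L^2(\cD)$ may depend on the training parameters but not on the snapshots. The vectors $v_j\in\cX$ may depend arbitrarily on all the data.

With a fixed separable kernel, KRR predicts each coordinate in the span of $n$ kernel sections, whatever the regularization. Hence POD+KRR has parameter rank $n+1$. Direct-KRR PPMD with fixed parameter kernels and a polynomial lifting of degree $d_{\mathcal K}$ has parameter rank $2(n+1)^{d_{\mathcal K}}$, whatever its POD rank and spectral coordinates. Selecting the kernels from a prescribed finite list multiplies these numbers by the length of the list. Kernels adapted continuously to the snapshots are not covered.

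Let $\rho$ be uniform, and consider the two families
\begin{align}
\cS_b(\mu)(x,t)&=H(t\,b\cdot\mu-x)\ \text{ in }L^2([0,1]^2),
& b&\in[0,1/p]^p,
\label{eq:step}\\
\cS_b(\mu)(t)&=\tfrac12e^{2\pi it\,b\cdot\mu}\in\mathbb C\simeq\R^2\ \text{ in the norm \eqref{eq:taper}},
& b&\in[0,1]^p .
\label{eq:rotation}
\end{align}
The first solves the advection equation with speed $b\cdot\mu$. The following argument is of the type used by Barron \cite{barron} for fixed bases.

\begin{theorem}[Lower bounds for coordinate regression]
\label{thm:lower}
Every method of parameter rank $J$ satisfies
\[
\sup_b\mathbb E\|\cS_b(\mu)-\widetilde\cS(\mu)\|^2\ge c_pJ^{-1/p}
\]
for \eqref{eq:step}. For \eqref{eq:rotation}, the same supremum is at least $1/16$ whenever $J\le2^{-p-1}T^p$.
\end{theorem}

\begin{proof}
Condition on the training parameters, and put $e_\xi(\mu):=e^{2\pi i\xi\cdot\mu}$. Let $W\subset L^2(\cD;\mathbb C)$ be a finite-dimensional subspace with orthogonal projector $P_W$. Plancherel's theorem, applied to an orthonormal basis, gives $\int_{\R^p}\|P_We_\xi\|^2\,d\xi=\dim W$. Thus, for any cube $\Xi$,
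\begin{equation}
\frac1{\vol\Xi}\int_\Xi\dist(e_\xi,W)^2\,d\xi\ge1-\frac{\dim W}{\vol\Xi}.
\label{eq:plancherel}
\end{equation}

For \eqref{eq:step}, let $W$ be spanned by the $f_j$ and the constant function. For integers $k\ge1$,
\[
\int_0^1\cS_b(\mu)(x,t)e^{2\pi ikx}\,dx=\frac{e_{ktb}(\mu)-1}{2\pi ik},
\]
while the corresponding coefficient of $\widetilde\cS$ lies in $W$. Draw $b$ uniformly. For $t\ge1/2$, the vector $ktb$ is uniform on a cube of side at least $k/(2p)$. The right side of \eqref{eq:plancherel} is at least $1/2$ when $k\ge k_0:=2p(4J)^{1/p}$. By Bessel's inequality in $x$, the averaged squared error is at least
\[
\frac12\sum_{k\ge k_0}\frac1{8\pi^2k^2}\ge c_pJ^{-1/p}.
\]

For \eqref{eq:rotation}, let $W$ be spanned by the $f_j$. For $T/2\le t\le T$, apply \eqref{eq:plancherel} with $\Xi=[0,t]^p$. Its right side is at least $1/2$, so the averaged squared error is at least $\frac14\cdot\frac12\cdot\frac12$. In both cases, average over the training parameters and bound the mean over $b$ by the supremum.
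\end{proof}

For \eqref{eq:step}, we have $\Lambda(\mu,\nu)=|b\cdot(\mu-\nu)|/2$. Hence $d_r\le r^{-1/2}$, and Lemma~\ref{lem:semialgebraic} gives compressibility for every $a>0$, uniformly in $b$. Corollary~\ref{cor:mean} with $A=1/2$ gives a root mean square error $O(n^{-1/2+\eta})$ for every $\eta>0$. By Theorem~\ref{thm:lower}, the worst-case error is at least $cn^{-1/(2p)}$ for POD+KRR and $cn^{-d_{\mathcal K}/(2p)}$ for PPMD in the forms described above. For \eqref{eq:rotation}, Theorem~\ref{thm:oscillatory} holds uniformly in $b$ with $T^{1+\eta}$ snapshots. The same two methods need at least $cT^p$ and $cT^{p/d_{\mathcal K}}$ snapshots, respectively.

Both upper bounds are optimal, up to $\eta$, among all methods with values in the span of the snapshots. For \eqref{eq:step} with $b=(1/p,0,\ldots,0)$, the inner product kernel is a multiple of the Brownian covariance in the first parameter. Its eigenvalues are of order $j^{-2}$, so every $n$-dimensional space has mean square error at least $c/n$. For \eqref{eq:rotation} with $b=(1,0,\ldots,0)$, Plancherel's theorem in $t\in[0,T]$ shows that every such space has mean square error at least $(1-n/T)/4$.

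\section{Conclusions}
\label{sec:conclusions}

For the piecewise smooth, entropy, and quasiperiodic solutions considered here, the parameter regression stage need not limit a nonintrusive reduced order model. A rational fit of the pairwise squared distances predicts all distances from a new trajectory to the snapshots, outside an event of probability $O(n^{\eta-1})$ for $C^\infty$ data. The resulting reconstruction is as accurate as one from reference coordinates, up to a regularization term, and it satisfies a Kolmogorov width bound. Regression of POD coordinates in a fixed kernel can require the $p$th power of the number of snapshots.

These results concern the modified method and do not prove convergence of PPMD itself. They hold in probability or in mean square under the sampling law, and they do not cover extrapolation. The mean square bound does not improve beyond order $1/n$, although \eqref{eq:main} applies to every algebraic decay of the widths. The snapshots must be more accurate than the final model. The constants depend on $p$ and on the solution family, are not explicit, and may be large. The convex programs are assumed to be solved exactly, and no numerical experiments are reported. Well-conditioned implementations and weaker solver tolerances remain open.

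\begin{thebibliography}{99}
\small
\bibitem{adcock} B.~Adcock, N.~Dexter, and S.~Moraga, \emph{Optimal approximation of infinite-dimensional holomorphic functions II: recovery from i.i.d.\ pointwise samples}, arXiv:2310.16940.
\bibitem{bareilles} G.~Bareilles, J.~Aspman, J.~Nemecek, and J.~Marecek, \emph{Piecewise polynomial regression of tame functions via integer programming}, arXiv:2311.13544.
\bibitem{barron} A.~R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993).
\bibitem{binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Convergence rates for greedy algorithms in reduced basis methods}, SIAM J. Math. Anal., 43 (2011).
\bibitem{boulle} N.~Boull\'e, A.~Herremans, and D.~Huybrechs, \emph{Multivariate rational approximation of functions with curves of singularities}, arXiv:2312.13202.
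\bibitem{brudnyi} Yu.~A. Brudnyi and M.~I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv., 7 (1973).
\bibitem{calafiore} G.~Calafiore and M.~C. Campi, \emph{Uncertain convex programs: randomized solutions and confidence levels}, Math. Program., 102 (2005).
\bibitem{cegs} B.~Chazelle, H.~Edelsbrunner, L.~J. Guibas, and M.~Sharir, \emph{A singly exponential stratification scheme for real semi-algebraic varieties and its applications}, Theoret. Comput. Sci., 84 (1991).
\bibitem{cheney} E.~W. Cheney and H.~L. Loeb, \emph{Two new algorithms for rational approximation}, Numer. Math., 3 (1961).
\bibitem{cohendevore} A.~Cohen and R.~DeVore, \emph{Approximation of high-dimensional parametric PDEs}, Acta Numer., 24 (2015).
\bibitem{clr} G.~Comte, J.-M. Lion, and J.-P. Rolin, \emph{Nature log-analytique du volume des sous-analytiques}, Illinois J. Math., 44 (2000).
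\bibitem{dafermos} C.~M. Dafermos, \emph{Hyperbolic Conservation Laws in Continuum Physics}, 4th ed., Springer, 2016.
\bibitem{denef} J.~Denef and L.~van den Dries, \emph{$p$-adic and real subanalytic sets}, Ann. of Math., 128 (1988).
\bibitem{mlm} A.~H. de Souza J\'unior, F.~Corona, G.~A. Barreto, Y.~Miche, and A.~Lendasse, \emph{Minimal learning machine: a novel supervised distance-based approach for regression and classification}, Neurocomputing, 164 (2015).
\bibitem{dmm} L.~van den Dries, A.~Macintyre, and D.~Marker, \emph{The elementary theory of restricted analytic fields with exponentiation}, Ann. of Math., 140 (1994).
\bibitem{ppmd} J.~Guo and D.~Xiao, \emph{Parametric probabilistic manifold decomposition for nonlinear model reduction}, arXiv:2601.07278.
\bibitem{guoxiao} J.~Guo and D.~Xiao, \emph{Convergence analysis of parametric probabilistic manifold decomposition}, arXiv:2608.29105.
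\bibitem{guohesthaven} M.~Guo and J.~S. Hesthaven, \emph{Reduced order modeling for nonlinear structural analysis using Gaussian process regression}, Comput. Methods Appl. Mech. Engrg., 341 (2018).
\bibitem{hkl} D.~Henrion, M.~Korda, and J.~B. Lasserre, \emph{Polynomial argmin for recovery and approximation of multivariate discontinuous functions}, arXiv:2302.06945.
\bibitem{hpu} J.~S. Hesthaven, B.~Peherstorfer, and B.~Unger, \emph{Nonlinear model reduction for transport-dominated problems}, arXiv:2602.01397.
\bibitem{lanthaler} S.~Lanthaler, \emph{Operator learning with PCA-Net: upper and lower complexity bounds}, arXiv:2303.16317.
\bibitem{lmhm} S.~Lanthaler, R.~Molinaro, P.~Hadorn, and S.~Mishra, \emph{Nonlinear reconstruction for operator learning of PDEs with discontinuities}, arXiv:2210.01074.
\bibitem{narayan} A.~Narayan, C.~Gittelson, and D.~Xiu, \emph{A stochastic collocation algorithm with multifidelity models}, SIAM J. Sci. Comput., 36 (2014).
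\bibitem{neumayer} S.~Neumayer and T.~Ullrich, \emph{A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling}, arXiv:2609.15556.
\bibitem{newman} D.~J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J., 11 (1964).
\bibitem{lle} S.~T. Roweis and L.~K. Saul, \emph{Nonlinear dimensionality reduction by locally linear embedding}, Science, 290 (2000).
\bibitem{telgarsky} M.~Telgarsky, \emph{Neural networks and rational functions}, in Proc. 34th International Conference on Machine Learning, 2017.
\bibitem{welper} G.~Welper, \emph{$h$ and $hp$-adaptive interpolation by transformed snapshots for parametric and stochastic hyperbolic PDEs}, arXiv:1710.11481.
\bibitem{weston} J.~Weston, O.~Chapelle, A.~Elisseeff, B.~Sch\"olkopf, and V.~Vapnik, \emph{Kernel dependency estimation}, in Advances in Neural Information Processing Systems 15, 2002.
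\end{thebibliography}

\end{document}
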